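# Heterogeneity and inefficiency in nonparametric frontier models when the input responds to both

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric frontier models recover latent heterogeneity from the conditional rank of an input given an instrument. This fails when the input also responds to inefficiency, as it does under profit maximization with proportional inefficiency. We study a model with one endogenous input. Firms equate its marginal product to a common, unknown marginal cost schedule, which is shifted by one independent continuous instrument. No prices or costs are observed. We assume that types have a positive density on a cube, that each latent factor raises output, that the factors are strictly ordered by their relative effect on the marginal product, and that all functions are infinitely differentiable. For any finite number of factors, we prove that one cross section identifies the marginal cost and every firm's marginal product. With two factors, heterogeneity and proportional inefficiency, it also identifies every firm's efficiency score and its production function over the inputs it can be induced to use. With more factors, it identifies the law of proportional inefficiency if this is independent of heterogeneity. With proportional inefficiency, these results survive independent output noise of unknown law. Completeness is proved rather than assumed, by solving an integral equation downwards from the frontier. Without noise, and over smoothness classes with known bounds, marginal products and two-factor efficiency scores can be estimated at the rate $n^{-1/2+\epsilon}$ for every $\epsilon>0$.

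**Key Words:** Latent Heterogeneity, Simultaneity, Production Frontiers, Completeness, Volterra Equations.

**JEL Classification:** C14, C26, D24.

## 1 Introduction

Since Farrell (1957), the efficiency of a firm has been measured by comparing its output with the largest output attainable from its inputs. When firms operate under different unobserved conditions, each has its own frontier. Low output may then reflect poor conditions or poor performance, and efficiency analysis has to tell the two apart.

Simar, Vanhems and Van Keilegom (2013), henceforth SVV, proposed a nonparametric way to do this in a cross section. They assume that one input is determined by an instrument and a scalar heterogeneity factor, and is monotone in the latter. The factor is then a conditional rank, and conditional efficiency scores can be computed from it. They leave open the case of several latent factors.

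The method also requires that the input does not depend on inefficiency. This excludes the problem raised by Marschak and Andrews (1944): a firm that obtains less from each unit of input buys fewer units. Once the input responds to both heterogeneity and inefficiency, its rank reveals neither. The model is then a nonseparable triangular system with several unobservables in both equations, and such systems are in general not identified.

This paper shows that identification is restored, under smoothness, support and monotonicity conditions, if firms with the same input and the same instrument have the same marginal product. This restriction holds when firms maximize profit against a common cost schedule, which may be unknown and nonlinear. It also holds automatically in the additive model of SVV.

The argument has two parts. By the envelope theorem, a small change in the instrument moves firms along their isoprofit curves. This gives a nonlinear integral equation for the cost schedule. Uniqueness for equations of this kind is usually assumed, through a completeness condition. Here it follows from the frontier. The highest profit is earned at a single input level, and lower profit levels bring in smaller inputs gradually, so the equation has a Volterra structure. We prove global uniqueness for any finite number of latent factors, and the instrument need only vary over an arbitrarily short interval. With one heterogeneity factor and proportional inefficiency, a firm's inefficiency is then the time that an identified flow takes to carry it to the frontier.

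Section 2 sets out the model and its links with earlier work. Sections 3 and 4 treat identification and estimation, Section 5 gives an example, and Section 6 concludes. Appendix A proves the completeness result, and Appendix B proves the theorems.

## 2 The Model

### 2.1 Technologies and efficiency scores

We observe an input $X$, an output $Y$ and an instrument $W$, all scalar. Other inputs and observed environmental factors may be conditioned on, provided the assumptions below hold conditionally. A firm has an unobserved type $\theta\in\Theta=[0,1]^k$, where $k\ge2$, and

$$Y=m(X,\theta),\qquad X=\psi(W,\theta). \tag{2.1}$$

Thus $m(\cdot,\theta)$ is the firm's own production function, and every coordinate of $\theta$ may enter both equations.

The leading case is that of proportional inefficiency:

$$m(x,\theta)=e^{-U}\phi(x,V),\qquad \theta=(1-U/\bar u,\,V). \tag{2.2}$$

Here $V\in[0,1]^{k-1}$ is heterogeneity, $\phi(\cdot,V)$ is the conditional frontier, and $U\in[0,\bar u]$ is inefficiency, with $\bar u$ unknown. The conditional Farrell output score is $\lambda=\phi(X,V)/Y=e^U$.

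### 2.2 The choice of the input

Let $C(x,w)$ be the cost of input $x$, in units of output, when $W=w$. Write $c=C_x$. Subscripts on functions denote partial derivatives, with $m_i=\partial m/\partial\theta_i$. "Smooth" means infinitely differentiable up to the boundary. The sets $I$ and $\mathcal W$ are compact intervals of positive length.

**(A1)** The type $\theta$ has a smooth positive density $\mu$ on $\Theta$. The instrument is independent of $\theta$ and has a smooth positive density $f_W$ on $\mathcal W$.

**(A2)** The functions $m$ on $I\times\Theta$, $C$ on $I\times\mathcal W$ and $\psi:\mathcal W\times\Theta\to I$ are smooth. At $x=\psi(w,\theta)$,

$$m_x(x,\theta)=c(x,w), \tag{2.3}$$

and also $J:=c_x-m_{xx}>0$ and $c_w>0$.

**(A3)** On $I\times\Theta$ we have $m_i>0$ for all $i$, and

$$\frac{m_{x1}}{m_1}<\frac{m_{x2}}{m_2}<\dots<\frac{m_{xk}}{m_k}.$$

The function $m_{x1}$ is either positive everywhere or identically zero.

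For the results on efficiency we add:

**(A4)** Equation (2.2) holds, with $\phi>0$ and $\phi_x>0$.

All these functions are unknown, and the coordinates of $\theta$ may be dependent. Assumption (A2) states the first and second order conditions for maximizing $m(x,\theta)-C(x,w)$, and says that the instrument raises marginal cost. It allows monopsony, quantity discounts and taxes. It does not provide for unobserved differences in cost schedules.

Assumption (A3) says that each factor raises output, none lowers the marginal product, and no two affect output and marginal product in the same proportion. Under (A4) with $k=2$, it says that $V$ raises both the frontier and its elasticity. Some such condition is needed, since a purely multiplicative $V$ could not be distinguished from $U$. An example for any $k$ is $\log\phi(x,v)=\sum_{i<k}\alpha_i(v_i)(\log x)^i$, with $\alpha_i'>0$, on a range where $x>1$ and $\phi_x>0$. This includes Cobb–Douglas and translog frontiers with random coefficients.

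### 2.3 Endogeneity issues

Differentiating (2.3) gives

$$\psi_i=m_{xi}/J,\qquad \psi_w=-c_w/J<0. \tag{2.4}$$

Under (A4), it follows that $\partial X/\partial U=-c/J<0$. An inefficient firm in good conditions therefore uses the same input as a more efficient firm in poor conditions, and $V$ is not a function of $(X,W)$.

Compare the model $Y=\phi(X,V)-U$, $X=\psi(W,V)$ of SVV, where $V=F_{X|W}(X|W)$. Equation (2.3) holds there without any optimization, with $c(x,w)=\phi_x(x,F_{X|W}(x|w))$. Suppose that this model is smooth, satisfies (A1), and has $\phi_v,\phi_{xv},\psi_v>0$ and $\psi_w<0$. It is then a special case of ours, with $k=2$ and $m_{x1}\equiv0$. SVV do not need all these conditions. In particular, they allow the law of $U$ to depend on $W$, and $\phi$ to be nonmonotone in $v$.

### 2.4 Related literature

Control function methods rest on a scalar first stage unobservable (Imbens and Newey, 2009), as do recent closed form results such as Sunada (2026). Kasy (2011) and Hoderlein, Holzmann and Meister (2017) show how identification breaks down with several unobservables.

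In frontier analysis, Cazals et al. (2016) let inputs depend on inefficiency, with one frontier common to all firms. Ben-Moshe and Genesove (2026) identify, without instruments, the upper envelope over all types, so that heterogeneity is counted in the deviation from the frontier. Centorrino and Parmeter (2026) survey endogeneity in stochastic frontier models. Gandhi, Navarro and Rivers (2020) and Li and Sasaki (2024) use first order conditions to read elasticities from observed expenditure shares. In our setting, expenditure is unobserved and need not be linear in the input.

Our model is a continuous choice version of the extended Roy model. For two alternatives, D'Haultfœuille and Maurel (2013) identify the unknown cost from an envelope identity, which is the closest antecedent of (3.1) below. Recovering average responses from the movement of a conditional distribution, as in (3.2), follows Hoderlein and Mammen (2007). On completeness, see Newey and Powell (2003), and for sufficient conditions in other models, D'Haultfœuille (2011) and Hu, Schennach and Shiu (2017). For $k=2$, our equation is a Volterra equation with two moving limits, of the kind treated by Apartsyn (2003). We know of no earlier result that identifies firm level marginal products with an unknown cost schedule, one instrument and an arbitrary finite number of latent factors.

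## 3 Identification

A structure is a collection $(k,m,C,\psi,\mu,f_W)$. A quantity is *identified* if it is the same in all structures that satisfy the stated assumptions and generate the same law of the observables. Conditional laws given $W=w$ are taken in their weakly continuous version.

Let $\Omega$ be the support of $(X,Y,W)$, and let

$$\mathcal R=\{(x,w):x_-(w)\le x\le x_+(w)\}$$

be the support of $(X,W)$. The *observed frontier* is $g(x,w)=\max\{y:(x,y,w)\in\Omega\}$. Different types attain it at different inputs, so it is not the production function of any firm.

**Theorem 3.1.** *Assume (A1)–(A3), and fix $w$ in the interior of $\mathcal W$. A smooth function $\widetilde C$ on $I$ satisfies $\widetilde C'=c(\cdot,w)$ on $[x_-(w),x_+(w)]$ if and only if $g(\cdot,w)-\widetilde C$ is strictly increasing and*

$$\frac{\partial}{\partial w'}E\big[H(Y-\widetilde C(X))\mid W=w'\big]\Big|_{w'=w}=0\quad\text{for all smooth }H. \tag{3.1}$$

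*Consequently $c$ is identified on $\mathcal R$, and so is every firm's marginal product $m_x(X,\theta)=c(X,W)$. The dimension $k$ need not be known.*

The theorem gives the direction in which a firm moves when the instrument changes. We next recover its speed. Put

$$a(x,y,w)=E[\psi_w(W,\theta)\mid X=x,Y=y,W=w].$$

For a smooth function $h(x,y,w)$ that vanishes at the endpoints of $\mathcal W$, define

$$\eta(x,y,w)=\int_{x_-(w)}^x h\big(s,\,y-C(x,w)+C(s,w),\,w\big)\,ds .$$

**Theorem 3.2.** *Assume (A1)–(A3).*

*(i) The function $a$ is identified almost surely by the equations*

$$\int_{\mathcal W}E[\,ha+\eta_w\mid W=w]\,dw=0\quad\text{for all such }h. \tag{3.2}$$

*(ii) Let $k=2$. A firm's input and output at all values of the instrument form the unique solution in $\Omega$ of*

$$dx/dw=a,\qquad dy/dw=c\,a$$

*through its observed point. Its production function is therefore identified on $\psi(\mathcal W,\theta)$.*

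*(iii) Let $k=2$ and assume (A4). Hold $w=W$ fixed, and start from $(X,Y)$ the system*

$$\frac{dx}{ds}=-\frac{a\,c}{c_w},\qquad \frac{dy}{ds}=y-\frac{a\,c^2}{c_w}. \tag{3.3}$$

*Its maximal forward solution in $\Omega$ is defined exactly for $0\le s\le U$. Hence every firm's score $\lambda=e^U$ is identified. If $V$ is normalized to be uniform, then each firm's $V$, the joint law of $(U,V)$, and $\phi$ on the support of $(X,V)$ are identified as well.*

Part (iii) allows $U$ and $V$ to be dependent. It does not require that an efficient firm with the same $V$ is ever observed at the same input.

The restriction to $k=2$ cannot be removed for individual scores. If $k\ge3$, (A3) makes the Jacobian of $(X,Y)$ in $(\theta_2,\theta_3)$ nonzero, so different values of $U$ produce the same observation. The distribution of efficiency can nevertheless be recovered.

**Theorem 3.3.** *Assume (A1)–(A4), with $k$ unknown. Then $k$ and $\bar u$ are identified. If $U$ is assumed independent of $V$, the density of $U$ is identified.*

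The response of the input to inefficiency also makes it possible to separate both components from noise.

**Corollary 3.4.** *Assume (A1)–(A4), and suppose that $Ye^{\varepsilon}$ is observed in place of $Y$. Let $\varepsilon$ be independent of $(\theta,W)$, with mean zero and an otherwise unknown law. Then the laws of $\varepsilon$ and of $(X,Y,W)$ are identified. Theorems 3.1–3.3 therefore apply, with firm level quantities understood as functions of the noise-free point $(X,Y,W)$.*

**Remark 3.1.** Some restriction on the choice of the input is necessary. Let $k=2$, and let $R_t$ be the flow of a smooth vector field that preserves $\mu$ and has compact support inside $\Theta$. At instrument value $w$, give type $\theta$ the input and output of type $R_{\delta w}(\theta)$. The law of the data is unchanged. For small $\delta$ the input still decreases strictly in $w$, so each type traces a smooth curve that can serve as its production function in (2.1). The slope of this curve differs from $c$ wherever the field is not tangent to the level curves of profit. Thus (2.1) and (A1) alone do not identify marginal products.

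## 4 Asymptotic Properties

Identification through an integral equation can be so unstable that no polynomial rate of estimation is possible. We show that this does not happen here.

Fix $k$, $I$ and $\mathcal W$. Let $\mathcal S$ be the class of structures satisfying (A1)–(A3) in which the derivatives of each order $r\ge0$ are bounded by a given constant $K_r$, and the strict inequalities hold with a given positive margin. For part (ii) below, the class is further restricted by (A4), again with a margin. Write $P_S$ for the law of $(X,Y,W)$ under $S$, and

$$\Delta(S,\widetilde S)=\sup_B|P_S(B)-P_{\widetilde S}(B)|.$$

We use the minimum distance estimator of Yatracos (1985). Take a smallest $n^{-1/2}$-net of $\mathcal S$ for $\Delta$. Let $\mathcal B$ consist of the sets on which the density of one net element exceeds that of another. Given $n$ independent noise-free observations with empirical law $P_n$, let $\widehat S$ minimize $\max_{B\in\mathcal B}|P_S(B)-P_n(B)|$ over the net. Denote its marginal cost by $\widehat c$.

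Under (A4) with $k=2$, inefficiency is a smooth function $u(x,y,w)$ on $\Omega$. We extend it to $\mathbb R^3$ with derivatives bounded uniformly over $\mathcal S$, as explained in Appendix B. With $\widehat u$ the function belonging to $\widehat S$, set $\widehat\lambda_i=\exp\widehat u(X_i,Y_i,W_i)$.

**Theorem 4.1.** *For every $\epsilon>0$, the following hold uniformly over $S\in\mathcal S$.*

*(i) For all $\widetilde S\in\mathcal S$ we have $\sup_{\mathcal R}|\widetilde c-c|\le K_\epsilon\,\Delta(S,\widetilde S)^{1-\epsilon}$. Moreover,*

$$\sup_{\mathcal R}|\widehat c-c|=O_P(n^{-1/2+\epsilon}).$$

*(ii) If $k=2$ and (A4) is imposed, then also $\sup_\Omega|\widetilde u-u|\le K_\epsilon\,\Delta(S,\widetilde S)^{1-\epsilon}$, and*

$$\max_{i\le n}|\widehat\lambda_i-\lambda_i|=O_P(n^{-1/2+\epsilon}).$$

The near-parametric exponent reflects the infinite smoothness of the class. The estimator uses the bounds that define $\mathcal S$. It shows what is statistically attainable, and we make no claim about its computational cost or its limit law.

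## 5 An Illustrative Example

Let $\phi(x,V)=x^\alpha$, with $\alpha=0.4+0.3V$. Take $\bar u=1$ and $C(x,w)=wx$, with $w$ close to $1/64$. Then

$$X=(\alpha e^{-U}/W)^{1/(1-\alpha)}>1,\qquad Y=WX/\alpha,$$

and (A2)–(A4) hold.

At $w=1/64$, a firm with $\alpha=0.6$ and $\lambda=2.4$ chooses $X=1024$ and produces $80/3$. The best firm with the same input and instrument is fully efficient, has $\alpha=0.5$, and produces $32$. The two firms share the value of $F_{X|W}(X|W)$. Comparing them gives a score of $1.2$, which suggests that output could rise by 20%. The true figure is 140%.

In this example $a=-x/\{(1-\alpha)w\}$, where $\alpha=wx/y$. System (3.3) becomes $d(x,y)/ds=(x,y)/(1-\alpha)$. The firm moves along a ray and reaches the boundary at $x=(\alpha/w)^{1/(1-\alpha)}$. The time taken is $\log(\alpha/w)-(1-\alpha)\log1024=\log2.4$, as Theorem 3.2 requires.

## 6 Conclusions

Under (A1)–(A3), one continuous instrument identifies the marginal product of every firm, whatever the finite number of latent factors. With proportional inefficiency and one heterogeneity factor, it also separates the two for each firm, although the input responds to both. In this model the frontier serves as a benchmark and also makes the instrumental equation uniquely solvable.

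The main restrictions are a single endogenous input, a common cost schedule, smoothness, and bounded, ordered latent factors. Several endogenous inputs, unobserved cost differences, rates under noise and confidence intervals for the scores remain open.

## A Appendix A: Completeness from the Frontier

Let $\xi,\zeta,b$ be smooth functions on $\Theta$. In the application they are the input, the profit and a weight. Suppose that

$$b>0,\qquad \zeta_i>0,\qquad \xi_j\zeta_i-\xi_i\zeta_j>0\ \ (i<j),\qquad \xi_1>0\ \text{ or }\ \xi_1\equiv0. \tag{A.1}$$

Then $\xi_j>0$ for $j\ge2$. We write $[x_-,x_+]$ for the range of $\xi$, $\|\cdot\|_r$ for the $C^r$ norm, and $K$ for constants that may change from line to line.

Let $\theta^{(j)}$ be the vertex whose first $j$ coordinates are one and whose others are zero. Put $t_j=\zeta(\theta^{(j)})$, and let $E_j$ be the edge from $\theta^{(j-1)}$ to $\theta^{(j)}$. The function $\zeta$ increases strictly along the path $E_1\cup\dots\cup E_k$. Let $\gamma(t)$ be the point of this path at level $t$, and put $\ell(t)=\xi(\gamma(t))$. The function $\ell$ is Lipschitz. It is strictly increasing, except that it is constant on $[t_0,t_1]$ when $\xi_1\equiv0$.

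**Lemma A.1.** *Assume (A.1).*

*(i) If $\zeta(\theta)=t$, then $\xi(\theta)-\ell(t)\ge|\theta-\gamma(t)|/K$. Hence $G(x)=\max\{\zeta(\theta):\xi(\theta)=x\}$ is attained on the path, is continuous and strictly increasing, and satisfies $\ell(G(x))=x$.*

*(ii) With all but two coordinates fixed, $(\xi,\zeta)$ is a diffeomorphism of the square onto its image.*

**Proof.** Let $\theta$ lie off the path. Let $i$ be the first index with $\theta_i<1$, and $j$ the last with $\theta_j>0$. Then $i<j$. Follow the field $\zeta_i^{-1}\partial_i-\zeta_j^{-1}\partial_j$ until $\theta_i=1$ or $\theta_j=0$. This field has bounded speed, preserves $\zeta$, and lowers $\xi$ at the rate $\xi_j/\zeta_j-\xi_i/\zeta_i\ge1/K$. After at most $k-1$ such moves we reach $\gamma(t)$. This proves the inequality in (i), and the rest of (i) follows because $G(x)=\max\{t:\ell(t)=x\}$.

On a square as in (ii), each level set of $\zeta$ is a connected arc or a point, since $\zeta$ increases in both coordinates. Along it $\xi$ is strictly monotone. The map is therefore injective, and its Jacobian does not vanish. □

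For a smooth function $q$ on $[x_-,x_+]$, define

$$Aq(t)=\int_{\{\zeta\ge t\}}q(\xi)\,b\,d\theta,\qquad M(t)=\max_{\ell(t)\le x\le x_+}|q(x)|.$$

**Proposition A.2.** *Assume (A.1), and let $t'\in[t_0,t_k)$. There are $N$, $K$ and $\kappa\in(0,1)$ such that, for every smooth $q$,*

$$M(t')\le K\Big(\sup_{t\ge t'}|Aq(t)|\Big)^{\kappa}\,\|q\|_N^{1-\kappa}.$$

*The constants depend only on $k$, on bounds for $\xi,\zeta,b$ and their derivatives, on the margins in (A.1), and on a lower bound for $t_k-t'$.*

Taking $b$ to be the density of $\theta$, this says in particular that $E[q(\xi)\mid\zeta]=0$ implies $q=0$ for smooth $q$.

**Proof.** Normalize $\|q\|_N\le1$, where $N\ge1$ is chosen in Step 3. Let $\epsilon>0$ be any upper bound for $\sup_{t\ge t'}|Aq(t)|$. We must show that $M(t')\le K\epsilon^\kappa$, and we may assume that $\epsilon$ is small. If $\xi_1\equiv0$, we may also assume that $t'\ge t_1$. Then $\xi_j>0$ for every $j$ with $t_j>t'$.

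*Step 1: differentiating $Aq$ without differentiating $q$.* For a face $F$ of $\Theta$ and a smooth weight $f$ on $F$, let $\nu_{F,f}$ be the image under $\zeta$ of the signed measure $q(\xi)f\,d\theta_F$. In the sense of distributions, $(Aq)'=-\nu_{\Theta,b}$.

If $\dim F\ge2$, choose two free coordinates $i,l$ of $F$ and put

$$L=\frac{\xi_l\partial_i-\xi_i\partial_l}{\xi_l\zeta_i-\xi_i\zeta_l}.$$

Then $L\xi=0$ and $L\zeta=1$, so $L\{H(\zeta)q(\xi)\}=H'(\zeta)q(\xi)$ for any test function $H$. The divergence theorem gives

$$\nu_{F,f}'=\nu_{F,\operatorname{div}(fL)}-\sum_{F'}\nu_{F',\,fL\cdot n}, \tag{A.2}$$

where $F'$ runs over the facets of $F$, with outer normals $n$.

Fix $j$ with $t_j>t'$, and take $l=j$ whenever $j$ is a free coordinate. Applying (A.2) $k-1$ times gives

$$(Aq)^{(k)}=\sum_{\dim F\ge1}\nu_{F,b_F}, \tag{A.3}$$

with smooth weights $b_F$ that do not depend on $q$. An edge is reached only by losing one dimension at every application. To reach $E_j$, coordinate $j$ must stay free, so each application must fix its partner $i$ at the value it has on $E_j$. Exactly one chain of faces therefore contributes, and

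$$|b_{E_j}|=b\prod_{i\ne j}\frac{\xi_j}{|\xi_j\zeta_i-\xi_i\zeta_j|}\ge\frac1K. \tag{A.4}$$

If $F$ is an edge in direction $i$, the density of $\nu_{F,f}$ at $t$ is $q(\xi)f/\zeta_i$, evaluated at the point of $F$ at level $t$. It is zero if there is no such point. If $\dim F\ge2$, Fubini's theorem and Lemma A.1 bound the density by $K\int_{\ell(t)}^{x_+}|q|$. In this case (A.2) also shows that the density is Lipschitz. Hence $(Aq)^{(k)}$ is $K$-Lipschitz between consecutive levels of the $2^k$ vertices.

*Step 2: a recursive inequality.* Put $\epsilon_1=\epsilon^{1/(k+1)}$. Call an open subinterval of $[t',t_k]$ *clear* if it has length $\epsilon_1$ and contains no vertex level. On a clear interval, the mean value theorem for $k$th differences gives

$$|(Aq)^{(k)}|\le K(\epsilon\,\epsilon_1^{-k}+\epsilon_1)\le K\epsilon_1 .$$

Let $\delta(t)=\min_j|t-t_j|$. For $t\in(t_{j-1},t_j)$, every edge other than $E_j$ is at distance at least $\delta(t)/K$ from $\gamma(t)$. By Lemma A.1(i) and the Lipschitz property of $\ell$, its point at level $t$ satisfies $\xi\ge\ell(t+\beta\delta(t))$, for a fixed $\beta\in(0,1)$. Isolating the term of $E_j$ in (A.3) and using (A.4), we obtain on clear intervals

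$$|q(\ell(t))|\le K\Big\{\epsilon_1+M(t+\beta\delta(t))+\int_t^{t_k}M(s)\,ds\Big\}.$$

Both sides are Lipschitz in $t$, and every point of $[t',t_k]$ is within $K\epsilon_1$ of a clear interval. The inequality therefore holds on all of $[t',t_k]$, with a larger $K$. Its right side is nonincreasing in $t$, so its left side may be replaced by $M(t)$. Gronwall's lemma gives

$$M(t)\le B\{\epsilon_1+M(t+\beta\delta(t))\},\qquad t'\le t\le t_k. \tag{A.5}$$

The constants $B\ge2$ and $\beta$ do not depend on $N$.

*Step 3: passing from one vertex to the next.* Let $t_j>t'$, and let $s,s'>0$ be small. The map $t\mapsto t+\beta\delta(t)$ carries any point of $[t_{j-1}+s',t_j]$ beyond $t_j-s$ in at most $K\log(1/(ss'))$ iterations. We iterate (A.5) and use the Lipschitz property of $M$ to get

$$M(\max\{t',t_{j-1}\})\le Ks'+K(ss')^{-p}\{\epsilon_1+M(t_j-s)\}, \tag{A.6}$$

where $p$ does not depend on $N$. Fix an integer $N>p$.

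Call a quantity *negligible* if its absolute value is at most $K\epsilon^\kappa$ for some $\kappa>0$. Suppose that

$$M(t_j)\ \text{ and }\ q^{(r)}(\ell(t_j)),\ 0\le r<N,\ \text{ are negligible}. \tag{A.7}$$

Let $\rho\ge\epsilon_1$ be a common negligible bound. Taylor's formula gives $M(t_j-s)\le K(\rho+s^N)$. Taking

$$s=\rho^{1/N},\qquad s'=\rho^{(1-p/N)/(p+1)}$$

in (A.6) shows that $M(\max\{t',t_{j-1}\})$ is negligible.

If $t_{j-1}\le t'$, we are done. Otherwise we use the interpolation inequality $\|q\|_r\le K\|q\|_0^{1-r/N}\|q\|_N^{r/N}$ on $[\ell(t_{j-1}),x_+]$. This interval contains $\xi(E_k)$, so its length is bounded below. We obtain (A.7) for $j-1$.

*Step 4: the top vertex.* It remains to prove (A.7) for $j=k$, where $\ell(t_k)=x_+$. For small $\tau$, the set $\{\zeta\ge t_k-\tau\}$ contains a cube of side $\tau/K$ at $\theta^{(k)}$ and lies in one of side $K\tau$. On this set,

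$$(1-\theta_k)/K\le x_+-\xi\le K\tau .$$

The integral of $(x_+-\xi)^r\,b$ over the set is therefore at least $\tau^{k+r}/K$. Expanding $q$ at $x_+$ in $Aq(t_k-\tau)$ gives, for $r<N$,

$$|q^{(r)}(x_+)|\le K\Big\{\epsilon\tau^{-k-r}+\tau^{-r}\sum_{i<r}|q^{(i)}(x_+)|+\tau\Big\}.$$

We argue by induction on $r$, each time taking $\tau$ to be $\epsilon$ raised to a sufficiently small positive power. All these derivatives are then negligible, and so is $M(t_k)=|q(x_+)|$. □

## B Appendix B: Proofs of the Main Results

For fixed $w$, put

$$\xi(\theta)=\psi(w,\theta),\qquad \zeta(\theta)=m(\xi,\theta)-C(\xi,w),\qquad b=|\psi_w|\,\mu .$$

By (2.3) and (2.4), $\zeta_i=m_i$ and $\xi_i=m_{xi}/J$. Hence (A.1) holds, and $G=g(\cdot,w)-C(\cdot,w)$. Subtracting a smooth function of $\xi$ from $\zeta$ leaves the determinants $\xi_j\zeta_i-\xi_i\zeta_j$ unchanged. Thus (A.1) also holds for $\zeta-Q(\xi)$ whenever $\sup|Q'|$ is small enough.

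**Proof of Theorem 3.1.** Put $Q=\widetilde C-C(\cdot,w)$, $q=Q'$ and $\widetilde\zeta=\zeta-Q(\xi)$. We may normalize $Q(x_+)=0$. By independence, the expectation in (3.1) is an integral against the fixed density $\mu$. Its derivative is

$$\int H'(\widetilde\zeta)\,\{m_x(\xi,\theta)-\widetilde C'(\xi)\}\,\psi_w\,\mu\,d\theta=\int H'(\widetilde\zeta)\,q(\xi)\,b\,d\theta. \tag{B.1}$$

If $q=0$, this vanishes, and $g-\widetilde C$ is strictly increasing by Lemma A.1.

Conversely, suppose that (3.1) holds and that $\widetilde G=G-Q$ is strictly increasing. Approximating indicators by $H'$ gives

$$\int_{\{\widetilde\zeta\ge t\}}q(\xi)\,b\,d\theta=0\quad\text{for all }t. \tag{B.2}$$

For $x<x_+$, the set $\{\widetilde\zeta\ge\widetilde G(x)\}$ has positive measure and lies in $\{\xi\ge x\}$. By (B.2), $q$ has a zero in $[x,x_+]$. Letting $x\uparrow x_+$ gives $q(x_+)=0$.

Let $x^*$ be the smallest point of $[x_-,x_+]$ such that $q=0$ on $[x^*,x_+]$, and suppose that $x^*>x_-$. Take a smooth cutoff $0\le\chi\le1$ that equals one above $x^*-s$ and zero below $x^*-2s$. Let $\bar Q$ be the primitive of $\chi q$ with $\bar Q(x_+)=0$.

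Since $q(x^*)=0$, $\sup|\chi q|$ tends to zero with $s$. For small $s$, the function $\bar\zeta=\zeta-\bar Q(\xi)$ therefore satisfies (A.1), and $G-\bar Q$ is strictly increasing by Lemma A.1.

Put $t'=\widetilde G(x^*-s)=(G-\bar Q)(x^*-s)$. For $t\ge t'$, both $\{\bar\zeta\ge t\}$ and $\{\widetilde\zeta\ge t\}$ lie in $\{\xi\ge x^*-s\}$, where $\bar\zeta=\widetilde\zeta$. The two sets thus coincide. By (B.2) and Proposition A.2, applied to $(\xi,\bar\zeta,b)$, we get $q=0$ on $[x^*-s,x_+]$. This contradicts the definition of $x^*$, so $q=0$ on $[x_-,x_+]$.

The two conditions in the theorem involve only the law of the data. The cost schedule of any observationally equivalent structure satisfies them, whatever its dimension. Its derivative therefore equals $c$ on $\mathcal R$, where the endpoints of $\mathcal W$ are covered by continuity. □

**Proof of Theorem 3.2.** (i) We have $\eta_x+c\,\eta_y=h$. Along the path $w\mapsto(\psi,m(\psi,\theta),w)$ of a fixed type, (2.3) shows that the derivative of $\eta$ is $h\psi_w+\eta_w$. Since $\eta$ vanishes at both ends of $\mathcal W$, integration over $w$ and $\theta$ gives (3.2).

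On $\mathcal R\times\mathbb R$, the functions $\eta$ and $\eta_w$ depend only on $h$ and on $c$ restricted to $\mathcal R$, which is identified. As $h$ varies, (3.2) determines $a$ almost surely.

(ii) By Lemma A.1(ii), the map $T(\theta,w)=(\psi,m(\psi,\theta),w)$ is a diffeomorphism of $\Theta\times\mathcal W$ onto $\Omega$. Thus $a=\psi_w\circ T^{-1}$ is continuous and is identified everywhere on $\Omega$. In the coordinates $(\theta,w)$, the differential system reads $d\theta/dw=0$.

(iii) Under (A4), $m_{xu}=-m_x=-c$ at the chosen input. Hence, at fixed $(V,W)$,

$$\frac{\partial X}{\partial U}=-\frac cJ=\frac{a\,c}{c_w},\qquad \frac{\partial Y}{\partial U}=-Y+\frac{a\,c^2}{c_w}. \tag{B.3}$$

In type coordinates, (3.3) therefore reads $dU/ds=-1$, $dV/ds=0$. Its solution remains in $\Omega$ exactly until time $U$. The coefficients and $\Omega$ are identified, so $U$ is identified.

The terminal input is that of the efficient firm with the same $V$, and it is strictly increasing in $V$. Since $V$ is uniform and independent of $W$, it equals the conditional rank of this input given $W$. Finally, $\phi(X,V)=Ye^U$. □

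**Proof of Theorem 3.3.** Under (A4) we have $\xi_1>0$. On $\xi(E_j)$, the function $G$ is smooth with slope $\zeta_j/\xi_j$. By (A.1), the slope drops strictly at each intermediate vertex. Thus $g(\cdot,w)$ has exactly $k-1$ kinks, which identifies $k$.

Let $x_0(w)$ be the first kink. For $x\in[x_-(w),x_0(w)]$, the frontier firm lies on $E_1$. It has $V=0$ and an inefficiency $u^0(x,w)$ that decreases from $\bar u$ to $0$ as $x$ increases.

Put $\sigma=\phi_x/\phi$. By (2.3), $c(X,W)/Y=\sigma(X,V)$. On this interval, therefore, $\sigma(x,0)=c(x,w)/g(x,w)$, and

$$u^0(x,w)=\log\frac{g(x_0(w),w)}{g(x,w)}-\int_x^{x_0(w)}\frac{c(s,w)}{g(s,w)}\,ds .$$

So $u^0$ and $\bar u=u^0(x_-(w),w)$ are identified.

Now fix an interior $w$ and a point $x\in(x_-(w),x_0(w))$. For $v$ near $0$, let $u^v(x,w)$ be the inefficiency at which a firm with $V=v$ chooses $x$. The measure

$$P\big(X\in dx,\ c(X,w)/Y\le\sigma(X,0)+\tau\mid W=w\big)$$

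is identified near $x$. If $U$ and $V$ are independent, a change of variable from $U$ to $X$ shows that, for small $\tau>0$, it has the continuous density

$$f_\tau(x,w)=\int_{\{v:\ \sigma(x,v)\le\sigma(x,0)+\tau\}}f_U(u^v(x,w))\,|u^v_x(x,w)|\,f_V(v)\,dv .$$

By (A3), $\sigma(x,\cdot)$ has positive partial derivatives. The domain of integration thus has positive measure and shrinks to $\{0\}$ as $\tau\downarrow0$. It does not depend on $w$. Hence, for $w'$ near $w$,

$$\lim_{\tau\downarrow0}\frac{f_\tau(x,w')}{f_\tau(x,w)}=\frac{f_U(u^0(x,w'))\,|u^0_x(x,w')|}{f_U(u^0(x,w))\,|u^0_x(x,w)|}.$$

By (2.4) and (B.3), $u^0_w=-c_w/c\ne0$. Differentiating the limit at $w'=w$ therefore identifies $f_U'/f_U$ at $u^0(x,w)$. As $x$ varies, this point covers $(0,\bar u)$. Since $f_U$ integrates to one, it is identified. □

**Proof of Corollary 3.4.** All the $\xi_i$ are positive, so the event $\{X\ge x_+(w)-\tau\}$ shrinks to the single type $\theta^{(k)}$ as $\tau\downarrow0$. Given this event and $W=w$, the law of $\log Y+\varepsilon$ converges to that of a constant plus $\varepsilon$. Centering the limit identifies the law of $\varepsilon$.

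The characteristic function of $\varepsilon$ is nonzero near the origin. Dividing by it identifies the characteristic function of $(X,\log Y)$ given $W=w$ near the origin. This pair is bounded, so its characteristic function is entire and is determined everywhere. □

**Proof of Theorem 4.1.** Write $\Delta=\Delta(S,\widetilde S)$. Call a quantity *small* if it is at most $K_\epsilon\Delta^{1-\epsilon}$ for every $\epsilon\in(0,1)$, uniformly over $\mathcal S$. It suffices to consider $\Delta$ near zero. Since $f_W$ is bounded below, the total variation distance between the two conditional laws given $W=w$ has integral over $\mathcal W$ at most $K\Delta$.

We use the interpolation inequality $\|f\|_r\le K\|f\|_0^{1-r/R}\|f\|_R^{r/R}$ on a box. For functions whose derivatives of every order are uniformly bounded, it gives

$$\|f\|_r\le K_{r,\epsilon}\|f\|_0^{1-\epsilon}. \tag{B.4}$$

In particular, $|f|\ge\|f\|_0/2$ on a cube of side $\|f\|_0^\epsilon/K$. Such a function is therefore small, together with its derivatives, as soon as its $L^1$ norm is small. The same holds on $\mathcal R$, and on $\Omega$ when $k=2$, since these sets are uniformly diffeomorphic to boxes.

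*Step 1: convergence in total variation.* We first show that $\Delta\le K\|S-\widetilde S\|_2$, where the norm is the $C^2$ distance between the component functions. Fix $w$, and let $T^r$, $0\le r\le1$, interpolate linearly between the two maps $\theta\mapsto(X,Y)$. For close structures, the Jacobian of $T^r$ in $(\theta_1,\theta_2)$ is bounded away from zero. There is then a field $L$ with $DT^rL=T^1-T^0$ and $\|L\|_1\le K\|T^1-T^0\|_1$. For smooth $f$ with $|f|\le1$, the divergence theorem gives

$$\Big|\frac d{dr}\int f(T^r)\,\mu\,d\theta\Big|=\Big|\int L(f\circ T^r)\,\mu\,d\theta\Big|\le K\|L\|_1 .$$

Changes in $\mu$ and $f_W$ contribute at most their $L^1$ norms. This proves the claim.

A ball of $C^r$ functions of $d$ variables has sup-norm metric entropy $O(\delta^{-d/r})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). We apply this to the derivatives of order at most two, with $r$ arbitrary. It follows that $\log|\mathcal B|=O(n^\epsilon)$ for every $\epsilon>0$. The minimum distance estimator satisfies

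$$\Delta(\widehat S,S)\le3n^{-1/2}+2\max_{B\in\mathcal B}|P_n(B)-P_S(B)|$$

(Devroye and Lugosi, 2001, Theorem 6.3). By Hoeffding's inequality, $\Delta(\widehat S,S)=O_P(n^{-1/2+\epsilon})$ uniformly. It remains to prove the two deterministic bounds.

*Step 2: marginal cost.* Put $q=\widetilde c-c$, with norms taken on $\mathcal R$. The class defined by (A1)–(A3) and the given bounds is compact in $C^\infty$. By the continuity shown in Step 1 and by Theorem 3.1, $\|q\|_0\to0$ uniformly as $\Delta\to0$. For $\Delta$ near zero and every $w$, the function

$$\widetilde\zeta=m(\xi,\theta)-\widetilde C(\xi,w)$$

therefore satisfies (A.1) with uniform margins. Let $N$ and $\kappa$ be given by Proposition A.2, with $t'=t_0$.

The function $A(t,w)=\int_{\{\widetilde\zeta\ge t\}}q(\xi,w)\,b\,d\theta$ is Lipschitz in $(t,w)$, with constant $K\|q\|_N$. Fix $(t,w_0)$ and $0<\tau\le1$. Let $H$ vanish below $t$, and let $H'$ increase smoothly from $0$ to $1$ on $[t,t+\tau]$ and equal $1$ afterwards. Let $\omega$ be a smooth probability density supported inside $\mathcal W$ and within $\tau$ of $w_0$, with $|\omega|+|\omega'|\le K\tau^{-2}$.

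Since $\partial_w\widetilde\zeta=q|\psi_w|-\widetilde C_w$, integration by parts gives

$$\iint\omega\,H'(\widetilde\zeta)\,q\,b\,d\theta\,dw=\int E_S\big[-\omega'H(Y-\widetilde C)+\omega H'(Y-\widetilde C)\,\widetilde C_w\mid W=w\big]\,dw,$$

where $\widetilde C$ and $\widetilde C_w$ are evaluated at $(X,w)$. The left side equals $A(t,w_0)+O(\tau\|q\|_N)$. By the same calculation, the right side vanishes if the expectation is taken under $\widetilde S$. Hence

$$\sup|A|\le K(\tau\|q\|_N+\tau^{-2}\Delta).$$

If $\|q\|_N\le\Delta$, there is nothing to prove. Otherwise, take $\tau=(\Delta/\|q\|_N)^{1/3}$. Proposition A.2 and (B.4) give

$$\|q\|_0\le K\Delta^{\kappa/3}\|q\|_N^{1-\kappa/3}\le K_\epsilon\,\Delta^{\kappa/3}\,\|q\|_0^{(1-\epsilon)(1-\kappa/3)}.$$

Since $\epsilon$ is arbitrary, $q$ is small, and so are its derivatives. By symmetry, this also holds on $\widetilde{\mathcal R}$. This proves (i).

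*Step 3: input responses.* Now let $k=2$. The supports are uniformly diffeomorphic images of a box, so they are uniformly Lipschitz domains. Each has a linear extension operator to $\mathbb R^3$ that is bounded in every $C^r$ norm, uniformly over $\mathcal S$ (Stein, 1970, Chapter VI). We use these operators to extend $a,\widetilde a,u,\widetilde u$. The densities are bounded below on their supports, so the symmetric difference of $\Omega$ and $\widetilde\Omega$ has volume at most $K\Delta$.

Let $\eta$ be built from $h$ and $C$ as in Section 3. The proof of (3.2), carried out under $\widetilde S$, gives

$$\int E_{\widetilde S}[\,h\widetilde a+q\,\eta_y\widetilde a+\eta_w\mid W=w]\,dw=0.$$

Comparing this with (3.2), we obtain

$$\Big|\int E_S[h(a-\widetilde a)\mid W=w]\,dw\Big|\le K\|h\|_1\Big(\Delta+\sup_{\widetilde{\mathcal R}}|q|\Big).$$

Write $\mathcal W=[w_-,w_+]$ and $\rho=\sup_\Omega|a-\widetilde a|$. Take $h$ to be $(w-w_-)(w_+-w)$ times the extension of $(a-\widetilde a)|_\Omega$. By (B.4), $\|h\|_1\le K\rho^{1-\epsilon}$. The left side is at least $\rho^{2+4\epsilon}/K$, because $|a-\widetilde a|\ge\rho/2$ on the image of a cube of side $\rho^\epsilon/K$. Hence $\rho$ is small.

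*Step 4: inefficiency.* Let $D$ be the vector field (B.3) on $\Omega$, and let $\widetilde D$ be its counterpart on $\widetilde\Omega$. Then $Du=1$ and $\widetilde D\widetilde u=1$. By Steps 2 and 3,

$$D(\widetilde u-u)=(D-\widetilde D)\widetilde u$$

is small on $\Omega\cap\widetilde\Omega$. The function $D(\widetilde u-u)$ therefore has small $L^1$ norm on $\Omega$, and so is small throughout $\Omega$. In the type coordinates $(u,v,w)$ of $S$, this means that $\widetilde u-u$ differs by a small quantity from $r(v,w)$, the value of $\widetilde u$ at $u=0$.

If $r(v,w)<0$, then $\widetilde u<0$ for $0\le u<|r(v,w)|/K$. These points lie outside $\widetilde\Omega$. The negative part of $r$ thus has integral at most $K\Delta$, and the negative part of $\widetilde u-u$ has small integral over $\Omega$.

Exchanging the two structures shows that the positive part of $\widetilde u-u$ has small integral over $\widetilde\Omega$. Hence $|\widetilde u-u|$ has small integral over $\Omega\cap\widetilde\Omega$, and therefore over $\Omega$. By (B.4), it is uniformly small on $\Omega$. Together with Step 1, this proves (ii). □
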